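# Star-shaped moment sets of convex functions and monotone vector fields on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much of the convexity theorem for moment polytopes is due to geodesic convexity alone. The gradients of a convex function $f$ on a Hadamard manifold, taken modulo parallel transport, determine a closed subset $\Delta(f)$ of a Weyl chamber. For a Kempf–Ness function, this set is the moment polytope. We show that $\Delta(f)$ can be nonconvex on every nonflat symmetric space of nonpositive curvature and rank at least two, but that it is always *star-shaped about each of its majorization-minimal points*. Star-shapedness also holds on universal covers of closed nonpositively curved manifolds, though not on every Hadamard manifold. It holds for monotone vector fields as well, which extends the range theorems of Minty and Pazy. On the product of a Euclidean space and a rank-one symmetric space, it characterizes the sets $\Delta(f)$. We also extend Hirai's asymptotic duality to monotone vector fields, and show that entanglement witnesses have entanglement polytopes.

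MSC-classifications: 53C35, 90C25, 47H05, 53D20

## 1 Introduction

Hirai [12] recently introduced the *minimum $Q$-gradient-norm problem*

$$\text{Min.}\quad Q(df_x)\quad\text{s.t.}\quad x\in\mathcal M. \tag{1.1}$$

Here $f$ is a convex function on a Hadamard manifold $\mathcal M$, and $Q$ is a fiberwise convex function that is invariant under parallel transport. For a class of manifolds containing the manifold $\mathcal P_n$ of positive definite matrices, he proved a duality theorem by means of a generalized gradient flow. Sakabe, Doğan, and Walter [24] used this duality to identify Strassen's support functionals with the quantum functionals. The same authors [5] proved that the flow and its discretization minimize (1.1) on every Hadamard manifold.

The function $Q$ sees only the holonomy orbit of $\nabla f(x)$. These orbits are parametrized by a closed convex cone $C$, and we write $\operatorname{spec}u\in C$ for the orbit of a tangent vector $u$. On $\mathcal P_n$, it is the ordered list of eigenvalues of $u$ transported to the identity. Thus (1.1) minimizes a convex function over the *moment set*

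$$\Delta(f):=\overline{\{\operatorname{spec}\nabla f(x)\mid x\in\mathcal M\}}\subseteq C. \tag{1.2}$$

This set is convex in two classical situations. The first is $\mathcal M=\mathbb R^n$, where Minty [19] showed that even the range of a maximal monotone operator has convex closure. The second is that of a Kempf–Ness function, where $\Delta(f)$ is the moment polytope [8, 16, 21]. Its extensions to Kähler potentials [9] and to real groups [10] rest on complex-analytic or algebraic structure. Problem (1.1) needs no such structure, which suggests the following questions:

1. Is $\Delta(f)$ convex for every convex function $f$?
2. If not, which shapes can it have?
3. Does (1.1) still reduce to optimization over a Euclidean convex set that is independent of $Q$?

To our knowledge, the shape of $\Delta(f)$ for general $f$ has not been studied before. The answer to the first question is negative. Among symmetric spaces, only flat spaces and spaces of rank one have all their moment sets convex (Corollary 4.2). In particular, convexity fails on $\mathcal P_n$ for every $n\ge2$.

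Our main result, Theorem 3.7, gives the property that replaces convexity: *$\Delta(f)$ is star-shaped about every one of its points that is minimal in the majorization order.* This holds on symmetric spaces, on manifolds of curvature at most $-1$, on universal covers of closed manifolds, and on their products. Some hypothesis on $\mathcal M$ is necessary (Example 3.9). We prove the theorem for all continuous monotone vector fields. In Euclidean space every point is minimal, so Minty's convexity is recovered.

Conversely, Theorem 4.1 realizes a large class of star-shaped sets as moment sets. It answers the second question completely when $\mathcal M$ is the product of a Euclidean space and a rank-one symmetric space, for example $\mathcal P_2$ (Corollary 4.3). The third question has a positive answer wherever the main theorem applies (Corollary 3.8).

The closest earlier work is Hirai's convex analysis at infinity [11], which builds on Kapovich, Leeb, and Millson [14]. It attaches a convex subset of $C$ to each flag at infinity, and these subsets together fill out $\Delta(f)$ up to closure. For Kempf–Ness functions, the shifting trick [4, 21] says that a generic flag yields the whole polytope. For general $f$, different open sets of flags can yield different convex sets. Our key observation is that generic flags nevertheless share all *minimal* points. To see this, we take an optimal solution of the dual problem of [12], an analogue of Kempf's optimal destabilizing direction [15], and look at the flags opposite to it.

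The argument uses no flow. As a by-product, it gives the duality of [12] for monotone vector fields on arbitrary Hadamard manifolds (Theorem 3.10). We apply the results to displacement vectors of nonexpansive maps and to marginals of entanglement witnesses.

Section 2 collects the geometric background. Section 3 proves star-shapedness and duality. Section 4 constructs convex functions with prescribed moment sets, and Section 5 contains the applications.

## 2 Preliminaries

Let $\mathcal M$ be a Hadamard manifold with base point $x_0$ and tangent spaces $T_x$. We write $\log_x:=\exp_x^{-1}$ and identify $T_x^*$ with $T_x$. Convexity on $\mathcal M$ means geodesic convexity. We refer to [3, 6] for geometry and to [23] for Euclidean convex analysis. The Legendre–Fenchel conjugate of $S$ is denoted by $S^*$.

### 2.1 Boundary at infinity

Let $\mathcal M^\infty$ be the boundary of $\mathcal M$, and let $C\mathcal M^\infty$ be its Euclidean cone. For $\xi\in C\mathcal M^\infty$, let $\xi_x\in T_x$ be the initial velocity of the ray from $x$ that represents $\xi$. All topological notions refer to the cone topology, in which $\xi\mapsto\xi_x$ is a homeomorphism. The norm $\|\xi\|:=\|\xi_x\|$ is independent of $x$. We have $\xi_x=-\nabla b_\xi(x)$ for the convex Busemann function $b_\xi$.

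Define

$$\langle\xi,\eta\rangle:=\inf_{x\in\mathcal M}\langle\xi_x,\eta_x\rangle=\|\xi\|\|\eta\|\cos\angle(\xi,\eta),$$

where $\angle$ is the Tits angle. By [3, II.9.8], along any ray $c(t)=\exp_x t\eta_x$ it holds

$$\lim_{t\to\infty}\langle\xi_{c(t)},\eta_{c(t)}\rangle=\langle\xi,\eta\rangle. \tag{2.1}$$

In the metric on $C\mathcal M^\infty$ determined by this product, the points $0,\xi,\eta$ span a flat convex sector, possibly degenerate [11, Lemma 2.2]. The sum $\zeta=\xi+\eta$ is taken in this sector. Hence

$$\|\zeta\|^2=\langle\zeta,\xi\rangle+\langle\zeta,\eta\rangle=\|\xi\|^2+\|\eta\|^2+2\langle\xi,\eta\rangle=\inf_x\|\xi_x+\eta_x\|^2. \tag{2.2}$$

On a Riemannian product, $\langle\xi,\eta\rangle$ is additive over the factors, and $\xi+\eta$ is computed factorwise.

### 2.2 Spectra and flags

By the de Rham decomposition and the Berger–Simons theorem [25], we can write

$$\mathcal M=\mathcal M_0\times\mathcal M_1\times\cdots\times\mathcal M_d.$$

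Here $\mathcal M_0$ is symmetric and includes the Euclidean factor. Each $\mathcal M_i$ with $i\ge1$ is irreducible and nonsymmetric, and its holonomy group is transitive on the unit sphere.

Let $\mathfrak a_0$ be the tangent space of a maximal flat of $\mathcal M_0$, with Weyl group $W_0$ and closed Weyl chamber $C_0$. Put

$$\mathfrak a:=\mathfrak a_0\times\mathbb R^d,\qquad W:=W_0\times\{\pm1\}^d,\qquad C:=C_0\times\mathbb R^d_{\ge0}.$$

We embed $\mathfrak a$ in $T_{x_0}$ by choosing a unit vector tangent to each $\mathcal M_i$. Parallel transports carry a tangent vector $u$ to exactly one point of $C$, its *spectrum* $\operatorname{spec}u$. We have $\|\operatorname{spec}u\|=\|u\|$ and $\operatorname{spec}(-u)\in W(-\operatorname{spec}u)$. For $u,v\in T_x$, Kostant's theorem [17] and the Cauchy–Schwarz inequality give

$$\langle u,v\rangle\le\langle\operatorname{spec}u,\operatorname{spec}v\rangle,\qquad\text{hence}\qquad\|\operatorname{spec}u-\operatorname{spec}v\|\le\|u-v\|. \tag{2.3}$$

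Every function $Q$ in (1.1) equals $S\circ\operatorname{spec}$, where $S:=Q|_{\mathfrak a}$ is convex and $W$-invariant.

For $\lambda,\mu\in C$, we say that $\lambda$ *majorizes* $\mu$ if $\mu\in\operatorname{conv}W\lambda$. In that case $S(\mu)\le S(\lambda)$ for every $W$-invariant convex $S$. For $\mathcal P_n$, this is the usual majorization order. A point of a set $\Delta\subseteq C$ is *minimal* if it majorizes no other point of $\Delta$.

A *flag* is a tuple $F=(F_0,\dots,F_d)$, where $F_0$ is a Weyl chamber of $C\mathcal M_0^\infty$ and $F_i\in\mathcal M_i^\infty$ for $i\ge1$. The flags form a compact metrizable space $\mathcal F$. For $\lambda=(\lambda_0,\dots,\lambda_d)\in C$, define

$$F(\lambda):=(F_0(\lambda_0),\lambda_1F_1,\dots,\lambda_dF_d)\in C\mathcal M^\infty,$$

where $F_0(\lambda_0)$ is the point of type $\lambda_0$ in $F_0$. We use the following standard properties; see [3, II.10] and [6, Chapter 2].

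- The map $(F,\lambda)\mapsto F(\lambda)$ is continuous and onto $C\mathcal M^\infty$.
- The map $\lambda\mapsto F(\lambda)_x$ extends to a linear isometry $\mathfrak a\to T_x$, and $\operatorname{spec}F(\lambda)_x=\lambda$. In particular, $\operatorname{spec}\xi:=\operatorname{spec}\xi_x$ is independent of $x$.
- Any $\eta_0\in C\mathcal M_0^\infty$ lies in an apartment containing $F_0$. That is, $F_0(\cdot)$ extends to an isometric embedding $\mathfrak a_0\to C\mathcal M_0^\infty$ whose image contains $\eta_0$, and the image of each $z\in\mathfrak a_0$ has spectrum in $W_0z$.

If $z_0\in\mathfrak a_0$ corresponds to $\eta_0$ in this apartment, then

$$\langle F(\lambda),\eta\rangle=\langle\lambda_0,z_0\rangle+\sum_{i=1}^d\lambda_i\langle F_i,\eta_i\rangle, \tag{2.4}$$

which is linear in $\lambda$.

**Lemma 2.1.** *Let $r:\mathfrak a\to\mathbb R$ be a $W$-invariant convex $C^1$ function, and let $\xi=F(\lambda)$. Then $\nabla r(\lambda)\in C$, and $q:=F(\nabla r(\lambda))$ satisfies*

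$$r(\operatorname{spec}(\xi+t\eta))=r(\lambda)+t\langle q,\eta\rangle+o(t)\qquad(t\downarrow0)$$

*for every $\eta\in C\mathcal M^\infty$.*

*Proof.* Let $\alpha$ be the inner normal of a wall of $C$. On the line $\lambda+\mathbb R\alpha$, the function $r$ is convex and symmetric about that wall. Hence $\langle\nabla r(\lambda),\alpha\rangle\ge0$, with equality if $\lambda$ lies on the wall. This proves $\nabla r(\lambda)\in C$.

Take $z_0$ as in (2.4). For $i\ge1$, put $z_i:=\langle F_i,\eta_i\rangle$ if $\lambda_i>0$, and $z_i:=\|\eta_i\|$ if $\lambda_i=0$. By (2.2), we have $\|\xi_i+t\eta_i\|=\lambda_i+tz_i+O(t^2)$. So $\operatorname{spec}(\xi+t\eta)$ lies in the $W$-orbit of $\lambda+tz+O(t^2)$. Since $\partial_ir(\lambda)=0$ whenever $\lambda_i=0$, formula (2.4) gives $\langle\nabla r(\lambda),z\rangle=\langle q,\eta\rangle$. ∎

### 2.3 Dense antipodes

We call $p,q\in C\mathcal M^\infty$ *opposite* if $\inf_x\|p_x+q_x\|=0$. For points of $\mathcal M^\infty$, this means $\angle(p,q)=\pi$. Since $\langle p,\eta\rangle+\langle q,\eta\rangle\le\langle p_x+q_x,\eta_x\rangle$ for all $x$, opposite points satisfy

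$$\langle p,\eta\rangle\le-\langle q,\eta\rangle\qquad(\eta\in C\mathcal M^\infty). \tag{2.5}$$

Our hypothesis on $\mathcal M$ concerns only the nonsymmetric factors:

**DA:** For each $i\ge1$ and $\xi\in\mathcal M_i^\infty$, the points opposite to $\xi$ are dense in $\mathcal M_i^\infty$.

**Example 2.2.** Condition DA is vacuous for symmetric spaces, and it is preserved under products. It holds if the curvature is at most $-1$, since then any two boundary points are joined by a geodesic.

It also holds if $\mathcal M$ covers a closed manifold. In that case, the isometry group of each de Rham factor satisfies the duality condition [6, Section 1.9], so the nonsymmetric factors have rank one by rank rigidity [1]. In such a factor, the endpoints of rank-one axes are dense, and each is joined by a geodesic to every other boundary point [1, Section III.3].

**Lemma 2.3.** *Let $q\in C\mathcal M^\infty$ and $\mu:=\operatorname{spec}(-q_{x_0})$. The set of flags $F$ for which $F(\mu)$ is opposite to $q$ is nonempty. It is dense under DA, and has full measure if $\mathcal M$ is symmetric.*

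*Proof.* We argue factorwise. For $i\ge1$, it suffices that $F_i$ be opposite to the direction of $q_i$, with no condition if $q_i=0$. Such points exist because geodesics extend, and they are dense under DA.

For $i=0$, fix a chamber containing $q_0$. Any opposite chamber $F_0$ lies with it on a common flat, and so $F_0(\mu_0)$ is opposite to $q_0$. These chambers form the open Bruhat cell, which is dense and has full measure. ∎

## 3 Moment sets and star-shapedness

A continuous vector field $V$ on $\mathcal M$ is *monotone* if $t\mapsto\langle V(\gamma(t)),\dot\gamma(t)\rangle$ is nondecreasing for every geodesic $\gamma$. Examples are gradients of convex $C^1$ functions, Killing fields, and the fields $(\nabla_xL,-\nabla_yL)$ of convex-concave functions $L(x,y)$. Sums of monotone fields are monotone, and so is $x\mapsto-\xi_x$ for $\xi\in C\mathcal M^\infty$.

**Definition 3.1.** The *moment set* and the *recession function* of a monotone field $V$ are

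$$\Delta(V):=\overline{\{\operatorname{spec}V(x)\mid x\in\mathcal M\}},\qquad V^\infty(\xi):=\sup_{x\in\mathcal M}\langle V(x),\xi_x\rangle\quad(\xi\in C\mathcal M^\infty).$$

The function $V^\infty$ takes values in $\mathbb R\cup\{\infty\}$. It is positively homogeneous and lower semicontinuous, and $V^\infty(\xi)\ge-\|V(x_0)\|\|\xi\|$.

For $V=\nabla f$, it is the usual recession function $f^\infty(\xi)=\lim_{t\to\infty}f(\exp_xt\xi_x)/t$. Indeed, the slope of $f$ along every ray representing $\xi$ increases to $f^\infty(\xi)$.

**Example 3.2 (A nonconvex moment set).** Let $\mathcal M=\mathbb R\times\mathbb H^n$ with $n\ge2$. Let $s$ be the first coordinate, and let $t$ be the signed distance from a totally geodesic hyperplane in $\mathbb H^n$. On $\mathbb H^n$, the Hessian of $t$ is $0$ in the direction $\nabla t$ and $\tanh t$ on its orthogonal complement. The convex function $\varphi(t):=\log(e^{2t}+2e^{-t})$ has $\varphi'(0)=0$, so $\varphi(t)$ and $\varphi(-t)$ are convex on $\mathbb H^n$. Therefore

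$$f:=\log\left(e^{s+\varphi(t)}+e^{-s+\varphi(-t)}\right)$$

is real-analytic and convex. The vectors $(\partial_sf,\partial_tf)$ fill the interior of the parallelogram with vertices $\pm(1,2)$ and $\pm(1,-1)$. Since $\operatorname{spec}\nabla f=(\partial_sf,|\partial_tf|)$, we get

$$\Delta(f)=\{(a,b)\mid |a|\le1,\ 0\le b\le(3+|a|)/2\}.$$

This set is not convex. It is star-shaped about each of its minimal points $(a,0)$.

We first establish two properties of recession functions, using resolvents (see [18]). For gradient fields, formula (3.1) below is the duality of Hirai and Sakabe [13]; see also [14]. Gaubert and Vigeral [7] proved an analogue for nonexpansive maps by a related limiting argument.

**Lemma 3.3.** *Let $U$ be monotone, let $x\in\mathcal M$, and put $m:=\inf_z\|U(z)\|$. For every $t>0$ there is $y_t\in\mathcal M$ with $\log_{y_t}x=tU(y_t)$. Moreover, $\|U(y_t)\|\to m$ as $t\to\infty$, and*

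$$m=\max_{\|\eta\|\le1}-U^\infty(\eta). \tag{3.1}$$

*Proof.* Consider the field $y\mapsto tU(y)-\log_yx$. By monotonicity, its outward radial component at distance $\rho$ from $x$ is at least $\rho-t\|U(x)\|$. By Brouwer's theorem, it has a zero $y_t$, and $t\|U(y_t)\|=d(x,y_t)\le t\|U(x)\|$.

Suppose that $\|U(y_t)\|\to m'$ along a sequence $t\to\infty$. Clearly $m'\ge m$. If $m'>0$, then $d(x,y_t)\to\infty$, and we may assume that $y_t\to\omega\in\mathcal M^\infty$. Fix $z\in\mathcal M$. The vector $U(y_t)$ points toward $x$, so monotonicity along the geodesic from $z$ to $y_t$ gives

$$\left\langle U(z),\frac{\log_zy_t}{d(z,y_t)}\right\rangle\le-\|U(y_t)\|\cos\angle_{y_t}(x,z).$$

The angle tends to $0$ by comparison with a Euclidean triangle. Thus $\langle U(z),\omega_z\rangle\le-m'$ for every $z$. It follows that $m'=m$ and $U^\infty(\omega)\le-m$. If $m'=0$, then $m'=m$ trivially. This proves the convergence.

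Finally, $-U^\infty(\eta)\le\|U(z)\|$ for all $z$ whenever $\|\eta\|\le1$. Equality in (3.1) is attained at $\omega$ if $m>0$, and at $0$ if $m=0$. ∎

The next lemma is known for gradient fields [11, Theorem 2.11]. The proof there uses values of $f$, so we need a different argument.

**Lemma 3.4 (Subadditivity).** *If $V$ is monotone, then $V^\infty(\xi+\eta)\le V^\infty(\xi)+V^\infty(\eta)$.*

*Proof.* Put $\zeta:=\xi+\eta$ and fix $x\in\mathcal M$. Apply Lemma 3.3 to $U(y):=-\xi_y-\eta_y$, and let $u_t:=t^{-1}\log_xy_t$. By that lemma and (2.2), we have $\|u_t\|\to\|\zeta\|$.

The geodesic $s\mapsto\exp_xsu_t$ reaches $y_t$ with velocity $\xi_{y_t}+\eta_{y_t}$. Hence every monotone field $V$ satisfies

$$\langle V(x),u_t\rangle\le\langle V(y_t),\xi_{y_t}+\eta_{y_t}\rangle\le V^\infty(\xi)+V^\infty(\eta). \tag{3.2}$$

Apply this first to the field $y\mapsto-\zeta_y$, whose recession function is $-\langle\zeta,\cdot\rangle$. With (2.2), we obtain $\langle\zeta_x,u_t\rangle\ge\|\zeta\|^2$. Together with $\|u_t\|\to\|\zeta\|$, this forces $u_t\to\zeta_x$. Now let $t\to\infty$ in (3.2) for the given $V$, and take the supremum over $x$. ∎

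From now on, fix a monotone field $V$. For $F\in\mathcal F$ and $\lambda\in C$, define

$$\delta(F,\lambda):=\inf_{x\in\mathcal M}\|V(x)-F(\lambda)_x\|,\qquad\Delta_F(V):=\{\lambda\in C\mid\delta(F,\lambda)=0\}.$$

By definition, $\delta$ is upper semicontinuous in $F$ and $1$-Lipschitz in $\lambda$. For gradient fields, the sets $\Delta_F(V)$ are the chamberwise pieces of the set $B(f^\infty)$ of [11].

**Lemma 3.5.** *It holds*

$$\delta(F,\lambda)=\max_{\|\eta\|\le1}\ \langle F(\lambda),\eta\rangle-V^\infty(\eta),\qquad\operatorname{dist}(\lambda,\Delta(V))=\inf_{F\in\mathcal F}\delta(F,\lambda).$$

*In particular, $\delta(F,\cdot)$ is convex, $\Delta_F(V)$ is a closed convex subset of $\Delta(V)$, and $\Delta(V)$ is determined by $V^\infty$.*

*Proof.* Let $p:=F(\lambda)$, and consider the monotone field $U(x):=V(x)-p_x$. By definition, $U^\infty(\eta)\le V^\infty(\eta)-\langle p,\eta\rangle$. Conversely, following the ray from any $x$ toward $\eta$, we get $U^\infty(\eta)\ge\langle V(x),\eta_x\rangle-\langle p,\eta\rangle$ from monotonicity and (2.1). So equality holds, and the first formula is (3.1). Convexity in $\lambda$ follows from (2.4).

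By (2.3), we have $\operatorname{dist}(\lambda,\Delta(V))\le\delta(F,\lambda)$ for all $F$. Conversely, given $x$, write $V(x)=F(\nu)_x$ with $\nu=\operatorname{spec}V(x)$. For this flag, $\delta(F,\lambda)\le\|\nu-\lambda\|$. This proves the second formula. ∎

The following proposition is the key step. It shows that an optimal point of $\Delta(V)$ is shared by many flags.

**Proposition 3.6.** *Let $S:\mathfrak a\to\mathbb R$ be $W$-invariant and convex.*

*(1) For all $\nu\in\Delta(V)$ and $\eta\in C\mathcal M^\infty$, it holds $S(\nu)\ge-V^\infty(\eta)-S^*(-\operatorname{spec}\eta)$.*

*(2) Suppose that $S$ is strongly convex. Then there are $\xi,q\in C\mathcal M^\infty$ such that $\mu:=\operatorname{spec}(-q_{x_0})$ satisfies*

$$S(\mu)=-V^\infty(\xi)-S^*(-\operatorname{spec}\xi), \tag{3.3}$$

*and $\mu\in\Delta_F(V)$ whenever $F(\mu)$ is opposite to $q$. In particular, $\mu$ minimizes $S$ over $\Delta(V)$.*

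*Proof.* (1). By (2.3), the Fenchel–Young inequality, and the $W$-invariance of $S^*$,

$$-V^\infty(\eta)\le\langle V(x),-\eta_x\rangle\le\langle\operatorname{spec}V(x),\operatorname{spec}(-\eta_x)\rangle\le S(\operatorname{spec}V(x))+S^*(-\operatorname{spec}\eta).$$

The claim follows by continuity of $S$.

(2). Put $r(z):=S^*(-z)$. This function is $W$-invariant and convex. It is finite and $C^1$ because $S$ is strongly convex, and it grows superlinearly because $S$ is finite. Hence $V^\infty+r\circ\operatorname{spec}$ is lower semicontinuous and coercive on $C\mathcal M^\infty\simeq T_{x_0}$, and is finite at $0$. Let $\xi=F'(\lambda)$ be a minimizer, and put $q:=F'(\nabla r(\lambda))$.

For $\eta$ with $V^\infty(\eta)<\infty$, compare $\xi$ with $\xi+t\eta$. Lemmas 2.1 and 3.4 give $0\le tV^\infty(\eta)+t\langle q,\eta\rangle+o(t)$. Therefore

$$V^\infty(\eta)\ge-\langle q,\eta\rangle\qquad(\eta\in C\mathcal M^\infty).$$

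If $F(\mu)$ is opposite to $q$, then (2.5) yields $\langle F(\mu),\eta\rangle\le V^\infty(\eta)$ for all $\eta$. By Lemma 3.5, this means $\mu\in\Delta_F(V)$. Such a flag exists by Lemma 2.3, so $\mu\in\Delta(V)$.

The function $t\mapsto tV^\infty(\xi)+r(t\lambda)$ on $(0,\infty)$ is minimized at $t=1$. Thus $V^\infty(\xi)=-\langle\nabla r(\lambda),\lambda\rangle$. The point $z:=-\nabla r(\lambda)=\nabla S^*(-\lambda)$ belongs to $W\mu$ and satisfies

$$-\lambda\in\partial S(z). \tag{3.4}$$

Hence $S(\mu)+S^*(-\lambda)=\langle z,-\lambda\rangle=-V^\infty(\xi)$, which is (3.3). The optimality of $\mu$ follows from (1). ∎

Define the *core* of the moment set by

$$\Delta_0(V):=\{\mu\in C\mid\mu\in\Delta_F(V)\text{ for a dense set of flags }F\}.$$

We are ready to prove the main result.

**Theorem 3.7 (Star-shapedness theorem).** *Assume that $\mathcal M$ satisfies DA, and let $V$ be a monotone vector field. Then $\Delta_0(V)$ is a closed convex subset of $\Delta(V)$ with the following properties:*

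*(1) $\Delta(V)$ is star-shaped about every point of $\Delta_0(V)$.*

*(2) Every point of $\Delta(V)$ majorizes a point of $\Delta_0(V)$.*

*In particular, $\Delta(V)$ is star-shaped about each of its minimal points.*

If $\mathcal M$ is flat, then $W$ is trivial, and (2) says that $\Delta(V)=\Delta_0(V)$ is convex. For a Kempf–Ness function, the equality $\Delta=\Delta_0$ is the content of the shifting trick.

*Proof.* For each $\mu\in C$, the set $\mathcal F_\mu:=\{F\mid\delta(F,\mu)=0\}$ is a $G_\delta$ set, by upper semicontinuity. By Baire's theorem, any countably many points of $\Delta_0(V)$ lie together in $\Delta_F(V)$ for a dense set of flags $F$. Since each $\Delta_F(V)$ is closed and convex, so is $\Delta_0(V)$.

(1). Let $\mu\in\Delta_0(V)$, $\lambda\in\Delta(V)$, and $\varepsilon>0$. The set $\{F\mid\delta(F,\lambda)<\varepsilon\}$ is open, and it is nonempty by Lemma 3.5. So it contains a flag $F\in\mathcal F_\mu$. For $t\in[0,1]$, Lemma 3.5 gives

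$$\operatorname{dist}((1-t)\mu+t\lambda,\Delta(V))\le(1-t)\delta(F,\mu)+t\delta(F,\lambda)<\varepsilon.$$

Since $\varepsilon$ is arbitrary, the segment $[\mu,\lambda]$ lies in $\Delta(V)$.

(2). Let $\lambda\in\Delta(V)$. For $\varepsilon>0$, apply Proposition 3.6 to

$$S_\varepsilon(z):=\operatorname{dist}(z,\operatorname{conv}W\lambda)^2+\varepsilon\|z\|^2.$$

The resulting minimizer $\mu_\varepsilon$ belongs to $\Delta_0(V)$ by Lemma 2.3. It satisfies $S_\varepsilon(\mu_\varepsilon)\le S_\varepsilon(\lambda)=\varepsilon\|\lambda\|^2$. Thus $\|\mu_\varepsilon\|\le\|\lambda\|$, and every accumulation point as $\varepsilon\to0$ lies in $\Delta_0(V)\cap\operatorname{conv}W\lambda$. ∎

Consequently, one generic flag turns (1.1) into Euclidean convex optimization for all objectives simultaneously.

**Corollary 3.8.** *Assume DA. For all flags $F$ in a dense $G_\delta$ set, which has full measure if $\mathcal M$ is symmetric, the convex set*

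$$\Delta_F(V)=\{\lambda\in C\mid\langle F(\lambda),\eta\rangle\le V^\infty(\eta)\ \ (\eta\in C\mathcal M^\infty)\}$$

*satisfies $\inf_xS(\operatorname{spec}V(x))=\inf_{\lambda\in\Delta_F(V)}S(\lambda)$ for every $W$-invariant convex function $S:\mathfrak a\to\mathbb R$.*

*Proof.* Among all points $\mu$ supplied by Proposition 3.6 (2), choose a dense sequence $(\mu_k)$. By Lemma 2.3, the set $\bigcap_k\mathcal F_{\mu_k}$ is generic in the stated senses. For $F$ in this set, $\Delta_F(V)$ contains all these points $\mu$ and their limits. By the proof of Theorem 3.7 (2), every point of $\Delta(V)$ therefore majorizes a point of $\Delta_F(V)$. ∎

The hypothesis DA cannot be removed from Theorem 3.7.

**Example 3.9 (A moment set that is not star-shaped).** Let $\Sigma$ be the plane with metric $d\rho^2+j(\rho)^2d\theta^2$. Here $j$ is smooth and convex, $j(\rho)=\rho$ near $0$, and $j'(\rho)=1+\varepsilon$ for large $\rho$. This is a Hadamard surface, which outside a compact set is a flat cone of angle $2\pi(1+\varepsilon)$.

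Let $\xi,\eta$ be the ends of two perpendicular rays from the origin. They divide $\Sigma^\infty$ into arcs of Tits lengths $(1+\varepsilon)\pi/2$ and $3(1+\varepsilon)\pi/2$. At any $x$, these lengths bound the two angles subtended by the arcs, whose sum is $2\pi$. Hence $\langle\xi_x,\eta_x\rangle=O(\varepsilon)$ uniformly in $x$.

On $\mathbb R\times\Sigma$, consider the convex function $f(t,x):=\log(e^{t+b_\xi(x)}+e^{b_\eta(x)})$. The derivative $s:=\partial_tf$ takes all values in $(0,1)$, and

$$\operatorname{spec}\nabla f=\big(s,\|s\xi_x+(1-s)\eta_x\|\big)=\left(s,\sqrt{s^2+(1-s)^2}+O(\varepsilon)\right).$$

If $\Delta(f)$ were star-shaped, it would contain a segment of horizontal length at least $1/2$. For small $\varepsilon$, no such segment stays within $O(\varepsilon)$ of this strictly convex arc.

Duality, on the other hand, needs no hypothesis on $\mathcal M$. For $V=\nabla f$, Hirai [12] proved it on a class of manifolds and conjectured it in general; see [5] for the convergence of his flow on all Hadamard manifolds. Here $V$ need not be a gradient.

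**Theorem 3.10 (Asymptotic duality).** *Let $V$ be a monotone vector field on any Hadamard manifold. Let $S:\mathfrak a\to\mathbb R$ be a $W$-invariant convex function with bounded level sets. Then*

$$\inf_{x\in\mathcal M}S(\operatorname{spec}V(x))=\max_{\xi\in C\mathcal M^\infty}-V^\infty(\xi)-S^*(-\operatorname{spec}\xi).$$

*Proof.* The inequality $\ge$ is Proposition 3.6 (1). For $0<\varepsilon\le1$, apply part (2) to $S_\varepsilon:=S+\varepsilon\|\cdot\|^2$, obtaining $\mu_\varepsilon$ and $\xi_\varepsilon$. For fixed $\nu\in\Delta(V)$, we have $S(\mu_\varepsilon)\le S_1(\nu)$, so the points $\mu_\varepsilon$ are bounded. By (3.4), so are the points $\xi_\varepsilon$. Pass to a sequence $\varepsilon\to0$ with $\xi_\varepsilon\to\xi$. We have

$$\inf_{\Delta(V)}S\le S_\varepsilon(\mu_\varepsilon)=-V^\infty(\xi_\varepsilon)-S_\varepsilon^*(-\operatorname{spec}\xi_\varepsilon).$$

Both $V^\infty$ and $(\varepsilon,z)\mapsto S_\varepsilon^*(z)$ are suprema of continuous functions. Hence the upper limit of the right-hand side is at most $-V^\infty(\xi)-S^*(-\operatorname{spec}\xi)$. ∎

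## 4 Convex functions with prescribed moment sets

In this section, $\mathcal M$ is symmetric, and roots are regarded as vectors in $\mathfrak a$. If $\lambda$ majorizes $\mu$, then $\lambda-\mu$ is a nonnegative combination of simple roots. So Theorem 3.7 says that a moment set $\Delta$ is star-shaped about every point of a closed convex set $K$ with

$$K\subseteq\Delta\subseteq K+\sum_{\alpha\text{ simple}}\mathbb R_{\ge0}\,\alpha.$$

We prove a converse when a single simple root is used.

**Theorem 4.1.** *Let $\alpha$ be a simple root. Let $K\subseteq\Delta\subseteq C$ be nonempty closed sets such that $K$ is convex, $\Delta\subseteq K+\mathbb R_{\ge0}\,\alpha$, and $\Delta$ is star-shaped about every point of $K$. Suppose that $\Delta=K$ or that $\Delta$ meets $\operatorname{int}C$. Then $\Delta=\Delta(f)$ for some convex $C^\infty$ function $f$ on $\mathcal M$.*

Before the proof, we derive two consequences. The rank of $\mathcal M$ is $\dim\mathfrak a$, including the Euclidean factor.

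**Corollary 4.2.** *All smooth convex functions on $\mathcal M$ have convex moment sets if and only if $\mathcal M$ is flat or has rank one.*

*Proof.* The flat case was noted after Theorem 3.7. In rank one, $\Delta(f)$ is a connected subset of a line.

Otherwise, choose a simple root $\alpha$, a nonzero vector $e\perp\alpha$ in $\mathfrak a$, and $k\in\operatorname{int}C$. For small $\varepsilon>0$, put $K:=[k-\varepsilon e,k+\varepsilon e]$. Let $\Delta$ be the union of the two triangles $\operatorname{conv}(K\cup\{k\pm\varepsilon e+\varepsilon\alpha\})$. It is a moment set by Theorem 4.1, and it misses the midpoint $k+\varepsilon\alpha$ of the two apexes. ∎

**Corollary 4.3.** *Let $\mathcal M$ be the product of a Euclidean space and a rank-one symmetric space of noncompact type. For a nonempty closed set $\Delta\subseteq C$, the following are equivalent:*

*(i) $\Delta$ is the moment set of a smooth convex function.*

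*(ii) $\Delta$ is the moment set of a monotone vector field.*

*(iii) $\Delta$ is star-shaped about each of its minimal points.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 3.7.

Assume (iii). There is only one simple root $\alpha$, and $C$ is the half-space $\langle\alpha,\cdot\rangle\ge0$. The minimal points are the lowest points of $\Delta$ on the lines parallel to $\alpha$. The set $K$ of all points about which $\Delta$ is star-shaped is closed and convex. It contains the minimal points, so $\Delta\subseteq K+\mathbb R_{\ge0}\,\alpha$. If $\Delta$ misses $\operatorname{int}C$, then every point is minimal and $\Delta=K$. Thus Theorem 4.1 gives (i). ∎

To prove Theorem 4.1, we start from a function with moment set $K$. We then raise it in disjoint regions near infinity, one for each point of a dense sequence in $\Delta$.

**Horospherical coordinates.** Let $N$ be the nilpotent group with Lie algebra $\mathfrak n=\bigoplus_{\beta>0}\mathfrak g_{-\beta}$, the sum of the negative root spaces. By the Iwasawa decomposition, $N\exp\mathfrak a$ acts simply transitively on $\mathcal M$. Write $x=ne^ax_0$ with $n\in N$ and $a=a(x)\in\mathfrak a$.

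Left translation identifies $T_x$ with the orthogonal sum of $\mathfrak a$ and the spaces $\mathfrak g_{-\beta}$. Under this identification, a vector $p\in C$ has spectrum $p$. We write tangent vectors as $v=H+X$, with $H\in\mathfrak a$ and $X=\sum_\beta X_\beta\in\mathfrak n$.

For left-invariant fields $v$ and $Z$, the Koszul formula gives $\langle\nabla_vZ,v\rangle=\langle[v,Z],v\rangle$. Therefore, for $p\in\mathfrak a$, the function $\ell_p(x):=\langle p,a(x)\rangle$ satisfies

$$\nabla\ell_p=p,\qquad\nabla d\ell_p(v,v)=\sum_{\beta>0}\langle\beta,p\rangle\|X_\beta\|^2. \tag{4.1}$$

Put $s:=\ell_\alpha$, and fix a unit vector $Y\in\mathfrak g_{-\alpha}$. Since $\alpha$ is simple, $Y$ is orthogonal to $[\mathfrak n,\mathfrak n]$. Hence $\langle Y,\cdot\rangle$ is the differential of a surjective homomorphism $y:N\to\mathbb R$, which we regard as a function of $x$. Since $\operatorname{Ad}(e^a)$ acts on $\mathfrak g_{-\alpha}$ as $e^{-s}$, we obtain

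$$\nabla y=e^{-s}Y,\qquad\nabla dy(v,v)=e^{-s}\big(\langle[X,Y],X\rangle-2\langle\alpha,H\rangle\langle Y,X\rangle\big). \tag{4.2}$$

We will also use the following elementary fact. If $\phi$ is a $C^1$ function on $\mathfrak a$ and $\phi-\langle p,\cdot\rangle$ is bounded below, then $p$ is a limit of gradients of $\phi$.

*Proof of Theorem 4.1.* **Step 1: the base function.** The convex function $a\mapsto\sup_{k\in K}\big(\langle k,a\rangle-\|k\|^2/2\big)$ has as its gradient the projection onto $K$. Let $\sigma$ be its convolution with an even, compactly supported mollifier. Then $\sigma$ is smooth and convex, and

$$\nabla\sigma(a)\in K,\qquad\sigma(a)\ge\langle k,a\rangle-\|k\|^2/2\quad(k\in K). \tag{4.3}$$

Put $g(x):=\sigma(a(x))$. By (4.1),

$$\nabla dg(v,v)=D^2\sigma(H,H)+\sum_{\beta>0}\langle\beta,\nabla\sigma\rangle\|X_\beta\|^2\ge0.$$

By (4.3) and the fact above, $\Delta(g)=K$. This settles the case $\Delta=K$.

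**Step 2: regular points are dense.** Now let $p^0=k^0+t^0\alpha\in\Delta\cap\operatorname{int}C$, with $k^0\in K$ and $t^0\ge0$. For each simple root $\beta\ne\alpha$, we have $\langle\beta,\alpha\rangle\le0$, and so $\langle\beta,k^0\rangle>0$.

Let $p\in\Delta$. If $\langle\alpha,p\rangle>0$, then the open segment $(p,k^0)$ lies in $\Delta\cap\operatorname{int}C$. If $\langle\alpha,p\rangle=0$, then $p\in K$, and the open segment $(p,p^0)$ lies there. Thus we can choose a sequence

$$p_j=k_j+t_j\alpha\in\Delta\cap\operatorname{int}C\qquad(k_j\in K,\ t_j\ge0,\ j=1,2,\dots)$$

that is dense in $\Delta$.

**Step 3: local modifications.** Choose a smooth function $E:\mathbb R\to[0,2]$ with $E(s)=e^{-s}$ for $s\ge0$. On the strip $U_j:=\{|y-3j|<1\}\subseteq\mathcal M$, define

$$\psi_j(y):=\frac1{1-(y-3j)^2},\qquad w_j:=E(s)-\psi_j(y),\qquad u_j:=\ell_{p_j}+w_j.$$

Note that $\psi_j\ge1$, $|\psi_j'|\le2\psi_j^2$, and $|\psi_j''|\le10\psi_j^3$.

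Let $\Omega_j(L):=\{x\in U_j\mid u_j-L>g-1\}$. By (4.3), on this set we have

$$\psi_j+L<t_js+\|k_j\|^2/2+3.$$

If $t_j=0$, then $\Omega_j(L)$ is empty for large $L$. If $t_j>0$, then for large $L$ we have $\psi_j\le t_js$ on $\Omega_j(L)$, and $\inf_{\Omega_j(L)}s\to\infty$ as $L\to\infty$.

Hence, for large $L$, formulas (4.1) and (4.2) give the following estimates on $\Omega_j(L)$, with constants $c,c'$ that depend on $j$ but not on $L$. First, $\|\nabla w_j\|\le cs^2e^{-s}$. Second,

$$\begin{aligned}\nabla dw_j(v,v)&=e^{-s}\langle\alpha,H\rangle^2-e^{-s}\nabla ds(v,v)-\psi_j''e^{-2s}\langle Y,X\rangle^2-\psi_j'\nabla dy(v,v)\\&\ge e^{-s}\big(\langle\alpha,H\rangle^2-cs^2|\langle\alpha,H\rangle|\|X\|-cs^3\|X\|^2\big)\\&\ge-c's^4e^{-s}\|X\|^2.\end{aligned}$$

On the other hand, $\nabla d\ell_{p_j}(v,v)\ge\min_{\beta>0}\langle\beta,p_j\rangle\|X\|^2$, and this minimum is positive. So we can fix $L_j$ such that $\nabla du_j\ge0$ and $\|\nabla w_j\|\le1/j$ on $\Omega_j(L_j)$.

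For $L\ge0$, let $\epsilon(L)$ be the supremum of $\|\nabla w_j(x)\|$ over all $j$ and $x\in\Omega_j(L_j+L)$, taken to be $0$ if these sets are empty. The contribution of each $j$ is at most $1/j$ and tends to $0$. Therefore $\epsilon(L)\to0$ as $L\to\infty$.

**Step 4: gluing.** Choose a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Then $0\le\chi'\le1$ and $\chi(t)\ge t-1$. For $L\ge0$, define

$$f_L:=g+\sum_{j\ge1}\chi(u_j-L_j-L-g),$$

where the $j$-th term is extended by zero outside $U_j$. This term vanishes near $\partial U_j$, since $\psi_j\to\infty$ there. The strips are disjoint and locally finite, so $f_L$ is smooth.

Near any point outside all the sets $\Omega_j(L_j+L)$, we have $f_L=g$. On $\Omega_j(L_j+L)$, we have

$$\begin{aligned}\nabla df_L&=(1-\chi')\nabla dg+\chi'\nabla du_j+\chi''\,(du_j-dg)^2\ge0,\\\nabla f_L&=(1-\chi')\nabla\sigma(a)+\chi'p_j+\chi'\nabla w_j.\end{aligned}$$

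Thus $f_L$ is convex. The point $(1-\chi')\nabla\sigma(a)+\chi'p_j$ lies in $\Delta$ by star-shapedness. By (2.3), every point of $\Delta(f_L)$ is within $\epsilon(L)$ of $\Delta$.

Since $|f_L-f_0|\le L$, all the functions $f_L$ have the same recession function. By Lemma 3.5, they have the same moment set. Letting $L\to\infty$, we obtain $\Delta(f_0)\subseteq\Delta$.

For the reverse inclusion, choose $n\in N$ with $y(n)=3j$. Along the flat $\{ne^ax_0\mid a\in\mathfrak a\}$, we have $\psi_j=1$ and $\psi_j'=0$. So $\nabla f_0$ lies in $\mathfrak a$ there, and it equals the gradient of $\phi(a):=f_0(ne^ax_0)$. Since $\phi(a)\ge\langle p_j,a\rangle-L_j-2$, the point $p_j$ is a limit of these gradients. Hence $p_j\in\Delta(f_0)$ for all $j$, and $\Delta(f_0)=\Delta$. ∎

When there are two or more simple roots, a gap remains between Theorems 3.7 and 4.1.

**Question 4.4.** Which of the star-shaped sets allowed by Theorem 3.7 are moment sets on $\mathcal P_n$ for $n\ge3$?

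## 5 Applications

### 5.1 Displacement vectors of nonexpansive maps

Pazy [22] proved that the displacements $x-T(x)$ of a nonexpansive self-map of a Hilbert space form a set with convex closure. On a Hadamard manifold, the corresponding displacement vector is $\operatorname{spec}(-\log_xT(x))$.

**Theorem 5.1.** *Assume DA, and let $T:\mathcal M\to\mathcal M$ be $1$-Lipschitz. Then the closure of the set of displacement vectors of $T$ is star-shaped about each of its minimal points.*

*Proof.* By Theorem 3.7, it suffices to show that $V(x):=-\log_xT(x)$ is monotone. This is due to Németh [20], and we recall the argument. For $x\ne y$, the function $t\mapsto d(\exp_x(-tV(x)),\exp_y(-tV(y)))$ is convex, and its value at $1$ is at most its value at $0$. So its derivative at $0$ is nonpositive. By the first variation formula, this is monotonicity along the geodesic from $x$ to $y$. ∎

On $\mathcal P_n$, the displacement vector is the ordered list of logarithms of the eigenvalues of $T(x)^{-1}x$. The theorem applies, for example, to the Riccati maps of Kalman filtering on real positive definite matrices, which are nonexpansive by [2].

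### 5.2 Entanglement polytopes of witnesses

Lemma 3.5 also yields new *convex* moment sets. Let $\mathcal V:=\mathbb C^{n_1}\otimes\cdots\otimes\mathbb C^{n_m}$ and $G:=\prod_iGL_{n_i}(\mathbb C)$. For $g\in G$, write $\hat g:=g_1\otimes\cdots\otimes g_m$.

A Hermitian operator $A$ on $\mathcal V$ is *block-positive* if $\langle v,Av\rangle\ge0$ for every product vector $v$. Those that are not positive semidefinite are the *entanglement witnesses*. For $m=2$, they are the Choi matrices of positive maps that are not completely positive.

A nonzero block-positive operator has positive trace. Indeed, every unit product vector belongs to an orthonormal product basis. So zero trace would force $\langle v,Av\rangle=0$ for all product vectors, and hence $A=0$.

For a Hermitian operator $B$ of positive trace, let $\rho(B)$ be the tuple of one-party marginals of $B/\operatorname{Tr}B$. Define

$$\Delta(A):=\overline{\{\operatorname{spec}\rho(\hat gA\hat g^\dagger)\mid g\in G\}}.$$

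For $A=vv^\dagger$, this is the entanglement polytope of the tensor $v$. Positive semidefinite operators reduce to the Kempf–Ness setting by purification, which is not available for witnesses.

We use the following theorem of Heinzner and Schützdeller [10]. Let a compact group $U$ act unitarily on a finite-dimensional space $\mathcal E$, and let $G\subseteq U^{\mathbb C}$ be a closed subgroup compatible with the Cartan decomposition. If $Z\subseteq\mathbb P(\mathcal E)$ is a closed $G$-stable semialgebraic set with irreducible real Zariski closure, then the image of $Z$ under the gradient map of $G$ meets the Weyl chamber in a convex polytope.

**Theorem 5.2.** *For every nonzero block-positive operator $A$, the set $\Delta(A)$ is a convex polytope, and*

$$\Delta(A)=\overline{\{\operatorname{spec}\rho((\hat gA\hat g^\dagger)^2)\mid g\in G\}}. \tag{5.1}$$

*Proof.* On $\prod_i\mathcal P_{n_i}$, define

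$$f(x):=\log\operatorname{Tr}(A\hat x),\qquad h(x):=\tfrac12\log\operatorname{Tr}(A\hat xA\hat x).$$

Consider a geodesic $t\mapsto g^\dagger e^{tH}g$. Put $B:=\hat gA\hat g^\dagger$, which is again block-positive, and $D:=\sum_iI\otimes\cdots\otimes H_i\otimes\cdots\otimes I$. Take an orthonormal product basis in which $D$ is diagonal, with entries $D_J$. Along the geodesic,

$$f=\log\sum_JB_{JJ}e^{tD_J},\qquad h=\tfrac12\log\sum_{J,J'}|B_{JJ'}|^2e^{t(D_J+D_{J'})}.$$

Since $B_{JJ}\ge0$, both functions are convex. Differentiating at $t=0$ shows that $\Delta(f)$ and $\Delta(h)$ are the two sides of (5.1).

The block-positive operators of Frobenius norm one form a compact set on which the trace is positive. So $f-h=\log(\operatorname{Tr}B/\|B\|_{\rm F})$ is bounded. Thus $f^\infty=h^\infty$, and (5.1) follows from Lemma 3.5.

Finally, let $U^{\mathbb C}:=G\times G$ act on $\mathcal E:=\operatorname{End}\mathcal V$ by $(g,g')\cdot B:=\hat gB(\hat g')^\top$. The embedding $g\mapsto(g,\bar g)$ makes $G$ a compatible subgroup. At $[B]$ with $B$ Hermitian, its gradient map is the functional $H\mapsto2\operatorname{Tr}(DB^2)/\operatorname{Tr}B^2$, a fixed positive multiple of $\rho(B^2)$.

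Let $Z$ be the closure of the orbit $G\cdot[A]$. It is compact, $G$-stable, and semialgebraic. Its real Zariski closure is irreducible because $G$ is an irreducible real variety. By the theorem quoted above, the right-hand side of (5.1) is a convex polytope. ∎
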